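# Best-First Branch-and-Bound in Linear Time and Logarithmic Storage

Claude

*Autonomous unpublished manuscript*

**Abstract** Branch-and-bound methods for global optimization raise the lower bound fastest by always processing the box with the smallest lower bound, but this rule stores a list which can grow in proportion to the running time. We describe a stochastic method which avoids the list. For every N, after an expected number O(N) of bound evaluations it has processed all boxes which the best-first rule processes in its first N iterations, and it has never stored more than O(log N) boxes. The constants are absolute. We assume a fixed binary tree whose lower bounds do not decrease under subdivision, that the parent and children of a stored box can be generated at unit cost, and that returning to a stored box is free. These assumptions hold for the basic interval method and for Lipschitz bounds computed from black box values. The best previous bound known to us for this amount of storage is O(N log³ N). Our constants are large, and the result is theoretical.

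## 1 Introduction

We consider the problem of finding

$$f^*=\min\{f(x)\mid x\in D\} \tag{1}$$

and the set X\* where this value is attained. Here D ⊂ ℝⁿ is a box. The interval method of Skelboe [12] (see also [5]) keeps a set of candidate boxes and repeatedly subdivides the one with the smallest lower bound. We call this the *best-first* rule.

Madsen and Zertchaninov [10] carry the scheme over to black box functions. Since the problem is exponentially hard, they propose that the user should prescribe the available time and storage, and that the method should do as well as possible within these limits. This leaves open how the two resources are related. The best-first rule wastes no iterations, but after N iterations it may hold N candidates. Depth-first search holds only one path, but it may spend almost all its time on boxes which best-first would never select. How much time must be paid for giving up the candidate set?

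The question has been studied for general search trees. Korf's methods [8, 9] store one path and may need order N² steps. Budgeted search [6] reduces the overhead to a logarithm of the range of the bounds relative to their spacing. Karp, Saks and Wigderson [7] obtained N·exp(O(√log N)) steps with polylogarithmic storage, and Borst, Dadush, Huiberts and Kashaev [1] obtained an expected O(N log³ N) steps with storage O(log N). On the negative side, Mahanti et al. [11] show that a linear bound with sublinear storage is impossible for methods which keep to the best-first order.

We show that, if this order is given up, only a constant factor has to be paid. Under the assumptions of Section 2, which are those listed in the abstract,

> **the work of N best-first iterations can be done in an expected O(N) steps while storing O(log N) boxes.**

The method does not know N. The constants do not depend on f, the dimension, the depth of the tree or the numerical values of the bounds. The time is that of best-first search. In a tree of depth h we have log₂N ≤ h+1, so the storage is at most of the order needed for one depth-first path.

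Several ingredients are known. Repeated walks below a threshold come from [8], and recursion on parts of the candidate set is used in [7, 1]. Letting a few expensive random samples direct many cheap tests goes back to [4, 3]. Our rule for thinning a stack resembles the smooth histograms of [2]. The main new ingredients are a speculative walk, whose position is handed down from one threshold to the next, and an argument showing that this walk limits the total amount of repeated work.

Section 2 gives the scheme and two realizations of it. In Section 3 the new method is described and analysed. Section 4 treats other selection rules and makes comparisons.

## 2 The Branch-and-Bound Scheme

A subdivision rule defines a tree of boxes with root D. A box has at most two children, which are subboxes and together contain all global minimizers in it. A box without children is either discarded or *terminal*, i.e. kept as a result. Each box B has a lower bound LB(B) ≤ min f(B) and an upper bound UB(B) ≥ f\*.

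Let W be a finite subtree containing the root, thought of as the processed boxes. Its *candidate set* C(W) consists of the terminal boxes in W and the children of boxes in W which lie outside W. Then X\* is covered by C(W), and

$$f^*\in I(W)=\Big[\min_{B\in C(W)}LB(B),\ \min_{B\in W}UB(B)\Big]. \tag{2}$$

The *address* of a node is the sequence of left and right turns leading to it. We make three assumptions.

- **(A1)** The tree and its bounds are fixed. A box which is generated again has the same bounds and the same children.
- **(A2)** The lower bound of a child is not smaller than that of its parent.
- **(A3)** From a stored node we can generate a child or the parent, with its bounds. This is called a *step*.

Time is measured in steps, so resuming work at a stored node is free. Storage is measured in *records*. A record holds one node with its address and bounds, or one integer of O(log N) bits.

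The *key* of a node is the pair (LB, address), ordered lexicographically, with an address preceding its extensions. Keys are distinct and increase along paths. In its first N iterations the best-first rule processes the set W_N of the N nodes with smallest keys. The new method uses keys only in comparisons.

It is convenient to complete the tree to an infinite binary tree by dummy nodes. These have larger keys than all genuine nodes, and are ordered among themselves by depth and then by address.

### 2.1 Interval Version

Let F be an inclusion isotone interval extension of f. Let LB(B) = min F(B), let UB(B) be an upper bound on f at the centre of B, and bisect the longest side. Boxes may be discarded by a monotonicity test. Then (A2) holds by isotonicity. A box is determined by its address, so (A3) holds, and a step costs O(1) interval evaluations.

### 2.2 A Black Box Version

Suppose that |f(x) − f(y)| ≤ L‖x − y‖₁. Let m(B) be the centre of B and w(B) the sum of its side lengths, and put

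$$UB(B)=f(m(B)),\qquad LB(B)=f(m(B))-\tfrac12Lw(B).$$

Bisecting a side of length s moves the centre by s/4 and reduces w by s/2. Hence (A2) holds, and a step costs one function value.

## 3 The New Method

### 3.1 Description

Every node v other than the root defines two directed *edges*: v↓ from its parent to v, and v↑ back again. The parent is called the *top* of both. An edge lies *below* a node w if its top is w or a descendant of w.

We order the edges as they are met on a walk around the tree from left to right. Thus v↓ precedes the edges below v, which precede v↑, and a left child is treated before its sibling. This order can be read off from the addresses.

An edge is *τ-admissible* if its top has key at most τ. The τ-admissible edges can be walked in order at O(1) steps each: after v↓ we enter the subtree of v if key(v) ≤ τ, and otherwise we continue with v↑.

The method maintains a key t which only increases during a call. An *arc* is a nonempty interval [e, e′) of edges with t-admissible endpoints, where e′ may also be the end of the order. A *region* is a union of at most b disjoint arcs. We fix **b = 6000**.

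For τ ≥ t, let |R|_τ be the number of τ-admissible edges in a region R. We call |R|_t its *length* and |R|_τ − |R|_t its *growth* up to τ. The growth is four times the number of *new nodes*, i.e. nodes v with v↓ ∈ R and t < key(v) ≤ τ. An arc which has no new nodes for any τ is *barren*. Any other arc has infinitely many new nodes for τ = ∞.

The central procedure is *advance*(A, t, k), where A is an arc of length at most k. It returns ∞ if A is barren. Otherwise it returns a key up to which the growth of A lies between k and 8k. Figure 1 shows how it is used.

```
k := 4
while not time-limit do
    τ := advance(all edges, key(root), k)
    walk the τ-admissible edges and report
    k := 2k
end
```
*Figure 1: Outer iteration*

The report concerns the set W of genuine nodes with key at most τ. One walk computes I(W), and a second walk can write out C(W) without storing it. The iteration may stop when W contains all genuine nodes.

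The procedure itself is shown in Figure 2. It works with a current region R, a progress counter M and a stack of *frames*, numbered from the bottom. Frame i consists of a region R_i, a *threshold* τ_i, two integers a_i and a′_i, and a *bookmark*. An empty stack has threshold ∞.

```
R := A;  M := |A|_t;  stack := empty
loop
    while R ≠ ∅ do
        pivot(R) → τ, R'
        if τ < threshold of top frame then push(R, τ)
        R := R'
    end
    if stack is empty then return ∞
    pop the top frame; set R, t, a to its region, threshold, a_i
    u := |R|_t (found by a walk);  M := a + u
    if M ≥ 2k then return trim(t)
    merge
    if stack is not empty then
        make 108·u moves with the bookmark of the top frame,
            stopping early if that frame is exhausted
        if it is exhausted then R := ∅
end
```
*Figure 2: advance(A, t, k)*

The inner loop guesses a threshold, finishes the parts of R which grow little up to it, and continues with the rest. A guess may be far too high, and then its frame is never popped. When a frame is popped, its region is walked again. The cost of these repeated walks is the main difficulty. Each of them buys 108 times as many moves of a plain walk at the next higher threshold, and this will prevent too many of them from being nested.

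The details are as follows.

- *Pivot.* Let ℓ = |R|_t.

  If ℓ < 2b, list the nodes v with key(v) > t and v↓ a t-admissible edge of R. If there are none, put τ = ∞. Otherwise make ℓ best-first iterations from this list, and let τ be the last key selected. Walk R at τ, and put R′ = ∅.

  If ℓ ≥ 2b, put c = ⌊ℓ/(2b)⌋ and cut each arc into as few arcs of length at most c as possible. These are called *pieces*. Now make *trials*. In a trial we choose a piece P uniformly at random, compute τ = *advance*(P, t, c), and walk each piece at τ for at most 9c+1 edges. A piece is *full* if its growth is at least c, and *overfull* if its growth exceeds 8c. The trial is accepted if at most b pieces are overfull, and either τ = ∞ or at least b/2 pieces are full. The union of the overfull pieces in the first accepted trial is R′.

- *Push.* The new frame has region R, threshold τ and a_i = a′_i = M − |R|_t. It receives a copy of the bookmark of the frame below it. If there is no such frame, both entries of the bookmark are the first edge of A.

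- *Merge.* As long as two neighbouring frames satisfy
$$M-a_i\le 2(M-a'_{i+1}), \tag{3}$$
frame i+1 is deleted, and frame i takes over its threshold, its number a′ and its bookmark. Frame i keeps its region and a_i, and is regarded as the same frame as before. A deleted frame does not count as popped.

- *Bookmark.* This is a pair of edges q ≤ p. The edge p is the position of a walk through the region of the frame. A lower threshold may leave p stranded deep in an inadmissible subtree, and q then searches for the exit from above.

  Before each move, find the first arc [e, e′) of the region with p < e′. If there is none, the frame is *exhausted*. Otherwise replace p by max(p, e) and q by max(q, e). With admissibility referring to the threshold of the frame, the move is one of the following.

  (a) If p is admissible, walk it, replace it by the next admissible edge, and set q := e.

  (b) If neither p nor q is admissible, set p := top(q)↑ and q := e.

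  (c) If q is admissible but p is not, set p := top(p)↑. Then advance q by one edge of the walk which enters the subtree of a node only if p lies below that node.

  A move costs O(1) steps.

- *Trim.* Here new nodes are counted from the value of t at the start of the call. Let j = ⌈k/4⌉, and let ν be the number of new nodes of A up to the present key. While ν > 2j, draw one of them uniformly and count its rank among them. If the rank lies between j and max(2j, ν/2), its key becomes the present key. Return the final key.

### 3.2 Analysis

**Theorem 1** *Assume (A1)–(A3). There is an absolute constant K such that, for every N not exceeding the number of genuine nodes, the method of Figure 1 reports a set W ⊇ W_N after an expected number of at most KN steps. Until then it never holds more than K log₂(N+1) records.*

We prove by induction on k that *advance* meets its specification in an expected O(k) steps with O(log 2k) records. Consider one call. An edge is *covered* when this call has walked it, not counting rejected trials and recursive calls. We shall see that ℓ ≤ M < 2k whenever *pivot* is used. Hence c < k, and the induction hypothesis applies to the recursive calls.

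**Lemma 1** *The procedure pivot(R) returns τ > t and a region R′ ⊆ R of length at most ℓ/2. All τ-admissible edges of R \ R′ are covered. If τ < ∞, the growth of R up to τ is at least ℓ/8. The expected number of trials is at most 10. Apart from recursive calls, a trial and the remaining work each cost O(ℓ) steps.*

**Proof:** If ℓ < 2b and τ < ∞, the growth is 4ℓ, and the claims for this case are immediate.

Let ℓ ≥ 2b. Then ℓ/(4b) ≤ c ≤ ℓ/(2b), so there are between 2b and 5b pieces. After an accepted trial R′ has at most b arcs and length at most bc ≤ ℓ/2. The other pieces have been walked completely. If τ < ∞, the growth is at least bc/2 ≥ ℓ/8.

To estimate the probability of acceptance, imagine that *advance* is run independently on every piece before one is chosen, and sort the pieces by the values returned. Suppose the chosen piece has position i with b/2 ≤ i ≤ b. No piece in position i or later is overfull at τ. If τ < ∞, every piece in position i or earlier is full. The trial is therefore accepted, and this happens with probability at least (b/2)/(5b) = 1/10. ∎

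Regard A as a permanent frame 0 with τ₀ = ∞ and a₀ = a′₀ = 0. If the stack has s frames, write R_{s+1} for the current region R.

**Lemma 2** *The counter M never decreases, and the following hold for all frames i.*

1. *R_i ⊇ R_{i+1}, and τ₀ > τ₁ > … > τ_s > t.*
2. *All τ_i-admissible edges of R_i \ R_{i+1} are covered.*
3. *0 ≤ a₁ ≤ a′₁ ≤ … ≤ a_s ≤ a′_s ≤ M − |R|_t.*
4. *M − a_i ≤ |R_i|_t and M − a_i ≤ 2(M − a′_i).*
5. *For the bookmark of frame i ≥ 1, all τ_i-admissible edges of R_i before p are covered. Moreover q ≤ p, and either top(q) has key at most t or p lies below top(q).*

**Proof:** We check each operation.

Statements 1 and 2 are preserved by the inner loop because of Lemma 1. If no frame is pushed, the edges of R \ R′ have been covered up to a threshold at least τ_s, which is enough. A pop removes conditions, and a merge joins two adjacent differences of regions under the smaller threshold. Setting R := ∅ after exhaustion is justified by 5.

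Statement 3 is preserved when R shrinks, by a push and by a merge. After frame s is popped we have M − |R|_t = a_s ≥ a′_{s−1}.

Suppose a frame with region R is pushed when the counter and the key are M₀ and t₀, and is popped with threshold τ. The new counter is

$$a+|R|_\tau=M_0+|R|_\tau-|R|_{t_0}.$$

By 4 this is at least the old counter. Each lower frame i was present at the push, with the same region R_i ⊇ R and the same a_i. Thus the new value of M − a_i is at most

$$|R_i|_{t_0}+|R|_\tau-|R|_{t_0}\le |R_i|_\tau .$$

This gives the first inequality of 4. The second holds after a push, holds after a merge by (3), and is preserved when M increases.

The first part of 5 passes to a subregion with a lower threshold, and by 2 it survives a merge. It is preserved by moves (a) and (c), the latter skipping only inadmissible edges. In move (b), top(q) has key greater than t. Hence p lies below top(q), and again only inadmissible edges are skipped.

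The second part of 5 is clear whenever q is set to e. In move (c), top(q) differs from the top of the old p, so the stated property still holds after p has climbed. Advancing q replaces top(q) by itself, its parent, or a child below which p lies, and q does not pass p. ∎

The next lemma bounds the number of moves of a bookmark, even when its region and threshold keep changing.

**Lemma 3** *Let R\* be a region and τ\* a key with u = |R\*|_{τ\*} finite. Suppose a bookmark is moved repeatedly, each time in a frame whose region is contained in R\* and whose threshold is at most τ\*. Then it makes at most 2u + 2 moves.*

**Proof:** Once p is τ\*-admissible it remains so. Each later move starts at a τ\*-admissible edge of R\* and increases p. There are at most u such moves.

Before that, p lies below a fixed node v with key(v) > τ\* whose parent has key at most τ\*. Only moves (b) and (c) occur. After the first of them, top(q) is always a node with key at most τ\* or a child of such a node. In particular it is not a proper descendant of v.

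In any later move (b), the node top(q) is therefore v or an ancestor of v, and the move makes p τ\*-admissible. The moves (c) in between start from a strictly increasing sequence of edges q. These are τ\*-admissible, and they belong to R\* since e ≤ q ≤ p. Hence this first period has at most u + 2 moves. ∎

**Definition 1** *Let I be a frame which is eventually popped. Its* size *u(I) is the number u computed at its pop. Its* gain *G(I) is the increase of M from its push to the end of its pop. It is* critical *if the moves following its pop exhaust the top frame.*

The gain is the growth of the region during the lifetime of the frame, so G(I) ≤ u(I). Lifetimes of popped frames are nested or disjoint, and thus the popped frames form a forest. A critical frame is followed at once by the pop of its parent in this forest. Each frame therefore has at most one critical child.

The threshold with which I is popped was introduced by a certain push, of I itself or of a frame above I. We call that push the *origin* of I.

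**Lemma 4** *Between the origin of I and the end of its pop, M increases by at least u(I)/18.*

**Proof:** At the origin let the counter be M′, the key t′, and the length of the pushed region ℓ′. Let R, τ, a, a′ be the data of I at its pop, and let M″ = a + u(I) be the new counter. Then a′ = M′ − ℓ′. The pushed region is contained in R, so Lemma 1 and Lemma 2(4) give

$$u(I)=|R|_\tau\ \ge\ |R|_{t'}+\ell'/8\ \ge\ M'-a+\ell'/8 .$$

Thus M″ − M′ ≥ ℓ′/8. Using Lemma 2(4) again,

$$u(I)=M''-a\le 2(M''-a')=2(\ell'+M''-M')\le 18(M''-M'). \qquad ∎$$

We can now bound all repeated walks.

**Lemma 5** *The sizes of I and all its descendants in the forest sum to at most 144·G(I).*

**Proof:** Write u = u(I) and G = G(I). Let I = L₀, L₁, …, L_r be the maximal chain in which each frame is the critical child of the preceding one. All other children of members of the chain are called *side frames*. Their lifetimes are disjoint, and they are all popped before L_r.

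*The chain.* Consider the stack after L_j has been popped and the merging has been done, where j ≥ 2. The top frame s is L_{j−1}, and L_{j−2} is some lower frame i. Since (3) fails, Lemma 2(3) gives

$$M-a_i\ \ge\ M-a_{s-1}\ >\ 2(M-a'_s)\ \ge\ 2u(L_j).$$

The counter does not decrease, so u(L_{j−2}) > 2u(L_j). Also u(L₁) ≤ u. The sizes in the chain therefore sum to at most 4u.

*Early side frames.* The side frames popped before the origin of I have disjoint lifetimes between the push of I and that origin. By Lemma 4 their gains sum to at most G − u/18.

*Late side frames.* The threshold introduced at the origin can reach I only by merges which delete every frame then above I. None of these frames is ever popped. Hence each remaining side frame is both pushed and popped after the origin.

Follow the bookmark on top of the stack from the origin until the pop of L_r, omitting the lifetimes of the side frames. During the lifetime of a side frame, the threshold and bookmark of the frame directly below it do not change, even if that frame is merged into a lower one. Outside these lifetimes there are no pops. A push copies the top bookmark and lowers the threshold, and a merge preserves the top bookmark and threshold.

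We are thus following a single bookmark. It is moved in subregions of the region of I, with thresholds not exceeding the final threshold of I. That region has at least one new node, so u ≥ 4, and by Lemma 3 the bookmark makes at most 2u + 2 ≤ 3u moves.

A side frame J is not critical, so its pop is followed by a full 108·u(J) moves of this bookmark. The sizes of the late side frames, and hence also their gains, sum to at most u/36.

*Conclusion.* The gains of all side frames sum to at most G − u/18 + u/36 = G − u/36. By induction on the number of descendants, the sum to be estimated is at most

$$4u+144\,(G-u/36)=144\,G. \qquad ∎$$

**Proof of Theorem 1:** We complete the induction for *advance*.

*Repeated work.* Consider any initial part of the call during which M < 2k. The maximal popped frames in it have disjoint lifetimes, so their gains sum to less than 2k. By Lemma 5 the sizes of all its popped frames sum to at most 288k. In particular the outer loop of Figure 2 is finite.

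Each inner loop starts with a region of length at most k, or with the region of the frame just popped. The length is at least halved in each round. The lengths of all regions passed to *pivot* therefore satisfy

$$\sum\ell\ \le\ 2(k+288k)=578k. \tag{11}$$

The bookmarks make O(k) moves in all. Hence only O(k) edges are covered before the last pop, whatever the random choices.

*Correctness.* If the stack is empty after an inner loop, Lemma 2(2) shows that all edges of A are covered. There are then finitely many, and A is barren.

Otherwise the call ends with a pop giving M ≥ 2k. By Lemma 2(4) we have |A|_t ≥ 2k, so the growth of A is at least k. By Lemma 2(1) and (2), all t-admissible edges of A were covered before this pop. Thus |A|_t = O(k), and the last walk costs O(k) steps.

In *trim* a draw costs O(ν) steps and succeeds with probability at least 1/4. A success either halves ν or ends the procedure, so the expected cost is O(k). The result has between j and 2j new nodes, i.e. growth between k and 8k.

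*Time.* By Lemma 1 and (11), the expected number of steps outside recursive calls is at most K₀k for an absolute constant K₀. The parameters of the recursive calls have expected sum at most

$$10\cdot\frac{578k}{2b}<\frac k2 .$$

By induction a call with parameter c takes an expected 2K₀c steps at most, conditionally on everything before it. The expected total is therefore at most K₀k + 2K₀(k/2) = 2K₀k.

*Storage.* Consider an inner loop which started with length u and has reached length ℓ. When it started, no neighbouring frames satisfied (3). By Lemma 2(3),

$$M-a'_s\ge u,\qquad M-a_i>2(M-a'_{i+1})\ge 2(M-a_{i+2})$$

wherever these frames exist. Since M < 2k, there were at most 2log₂(2k/u) + 2 frames. The inner loop has added at most log₂(u/ℓ) + 1.

Each frame, and the working storage of *pivot*, takes O(b) = O(1) records. The call itself thus holds at most K₁log₂(4k/ℓ) records for an absolute constant K₁. A recursive call has c ≤ ℓ/4 and, by induction, holds at most K₁log₂(4c) records. The total is at most

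$$K_1\log_2(4k/\ell)+K_1\log_2(4c)\le K_1\log_2(4k).$$

Between inner loops no further frames are created, and *trim* needs O(1) records. This completes the induction.

*The outer iteration.* The arc of all edges has length 4 at the key of the root. The call with parameter k returns a key of rank between 1 + k/4 and 1 + 2k. Hence W ⊇ W_N at the latest for a value k ≤ 8N. The expected costs of the calls and reports form a geometric series with sum O(N), and the storage is O(log(N+1)). This completes the proof. ∎

**Corollary 1** *Assume (A1)–(A3).*

*(i) For every N as in Theorem 1, after an expected O(N) steps and with O(log(N+1)) records, the method reports an enclosure of f\* contained in I(W_N). Its candidate set covers X\* and lies in the union of C(W_N).*

*(ii) Suppose some search of the tree, with unlimited storage, raises the left endpoint of (2) to at least y by processing N boxes. Then the new method does so in an expected O(N) steps with O(log(N+1)) records.*

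**Proof:** If W ⊇ W_N, every box of C(W) is equal to or descends from a box of C(W_N). Together with (A2) this gives (i).

In (ii), the search must have processed every node with LB < y, since otherwise that node or an ancestor would be a candidate with LB < y. No terminal box can have LB < y, for the same reason. The nodes with LB < y form an initial segment of the key order with at most N elements. Any W containing them has the required property. ∎

The reported enclosures are always valid. Only the running time is random.

## 4 Extensions and Comparisons

### 4.1 Other Selection Rules

If boxes are contracted, it may be impossible to recover a parent from its child. We may then store every node together with its ancestors. In a tree of depth h this supplies (A3) with O(h log N) stored boxes. Dummy nodes are regenerated from their addresses.

Assumption (A2) can be dispensed with at the same price. This is of interest because [10] selects the box with the smallest known function value, and such a priority need not be monotone. The use of maxima along paths for this purpose is familiar from [9].

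**Proposition 1** *Let the nodes of a fixed binary tree of depth h have distinct fixed priorities π(v). Suppose that the children of a stored node can be generated in one step. Consider the rule which always processes the unprocessed child of a processed node with smallest priority. The first N nodes which this rule selects can all be visited in an expected O(N) steps while storing O((h+1) log(N+1)) nodes.*

**Proof:** Let key(v) be the decreasing sequence of those priorities on the path to v which exceed all later ones on that path. Order keys lexicographically, with a sequence preceding its extensions. The key of a child is obtained from that of its parent by deleting the final entries smaller than its priority and appending this priority. Keys are therefore distinct and increase along paths.

We claim that the rule selects nodes in key order. Suppose this has held so far, and let κ be the last key selected. A candidate v has key (α, π(v)), where α is an initial part of the key of its parent. Hence α ≤ κ < (α, π(v)). It follows that α consists exactly of the entries of κ which exceed π(v). Among the candidates, the key is thus an increasing function of the priority, and the claim follows.

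The proof of Theorem 1 uses only comparisons of keys. We apply it with every node stored together with its ancestors. ∎

Rules which depend on information gathered elsewhere in the tree during the run are not covered. This includes pruning by a changing incumbent under a non-monotone priority.

### 4.2 Comparison with Earlier Methods

Table 1 lists worst-case bounds over all trees for doing the work of N best-first iterations. For stochastic methods the number of steps is an expectation.

| Method | Steps | Storage |
|---|---|---|
| Best-first [12] | O(N) | O(N) |
| Iterative deepening and recursive best-first [8, 9] | O(N²) | one path |
| Budgeted search [6] | O(N log(range/spacing)) | one path |
| Karp, Saks and Wigderson [7], stochastic | N·exp(O(√log N)) | O(√log N) |
| Borst et al. [1] | O(N log³ N) | O(log N) |
| Theorem 1 | O(N) | O(log N) |

*Table 1: Time and storage*

The bounds of [7] and [1] are proved in a more restrictive model. There the search must walk along the tree to reach a node, it needs no stored addresses, and it must identify the N-th key exactly. Their bounds are valid in our model too, but we claim no improvement in theirs. In particular, the lower bound Ω(N log N/log log N) of [1] for exact selection with logarithmic storage does not conflict with Theorem 1. Neither does the result of [11], since our method does not process boxes in best-first order.

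By Corollary 1(ii) the order of our time bound is optimal on each individual tree. We have made no attempt to reduce the constants, and the method has not been implemented. We do not know whether the same bounds can be attained deterministically, or when the distance travelled between stored nodes is charged.
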